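# Corner Purification for Instance-Dependent Partial Label Learning with Persistent False Candidates

Claude

*Autonomous unpublished manuscript*

## Abstract

In partial label learning (PLL), each example carries a set of candidate labels that contains the true one. When the process generating these sets is unknown, the standard theory requires every false label to be left out with positive probability at every instance. Instance-dependent candidates break this requirement: in the usual benchmark, the most confusable false label is always present. We allow any of the $k$ highest-scoring labels to be always present, in an arbitrary instance-dependent way. For linear classifiers with $c$ affinely independent weight vectors and isotropic log-concave features in $\mathbb R^d$, we prove that the true classifier is learnable **if and only if $c\ge 2k$**. If the other labels are left out with probability bounded below, the sample complexity for fixed $c$ is $d/\varepsilon^k$, up to a logarithm. For Gaussian features, a polynomial-time method named COP, i.e. COrner Purification, attains this rate from one reliable point per class. Without such points it needs an additional $\mathrm{poly}(d)$ examples. The method extends to noisy labels that are wrong most of the time at every instance.

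## 1. Introduction

PLL trains a classifier from candidate sets instead of exact labels. Its theory rests on the *small ambiguity degree* condition (Cour et al., 2011; Liu & Dietterich, 2014): at every instance, each false label is a candidate with probability bounded away from one. The true label is then the only label that never disappears.

Xu et al. (2021; 2023) argued that false candidates depend on the instance, because annotators keep the labels that look plausible. Xu et al. (2023) asked whether a model trained on such data converges to the ideal classifier, and proposed POP, which enlarges a small reliable region round by round. Their guarantee assumes infinite data. It also assumes, in their Eq. (1), a pointwise bound on the error of the trained model.

Their experiments point to a more basic difficulty. A false label $j$ is included with probability $f_j(x)/\max_{l\ne y}f_l(x)$, where $f$ is a reference model and $y$ is the true label. The strongest false label is therefore included with probability one. We call such a label *persistent*. No number of annotations of an instance separates it from the true label.

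This paper determines when a linear classifier can still be learned, and at what cost. The information lies at the *corners* where several decision regions meet, because there are too many plausible labels there for all of them to persist. The contributions are as follows.

- **A sharp threshold.** If only the top $k$ labels may persist, learning is possible when $c\ge2k$. It is impossible when $c<2k$, even with candidate sets of size at most two.
- **The minimax rate.** The sample complexity is $d/\varepsilon^{k+\beta}$ up to a logarithm, where $\beta$ describes how quickly the other labels start to be left out. The benchmark process belongs to the case $k=2$, $\beta=1$.
- **An efficient progressive method.** For Gaussian features, COP halves its error bound in each round. Its guarantee is finite-sample and assumes nothing about a trained model.

## 2. Related Work

Cour et al. (2011) introduced the ambiguity degree, and Liu & Dietterich (2014) proved learnability when it is below one. The consistency results of Lv et al. (2020) and Cabannes et al. (2020) use the same kind of pointwise condition. It corresponds to $k=1$ below. Other guarantees assume an instance-independent process (Feng et al., 2020; Wen et al., 2021; Fotakis et al., 2021). Yoshida et al. (2021) observed that a known, left-invertible class-conditional process can have ambiguity degree one. Our process is unknown and varies freely with the instance. We know of no earlier threshold or minimax rate for this setting with $k\ge2$.

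The pure level sets used by POP come from work on feature-dependent label noise (Zhang et al., 2021). Zhu et al. (2024) prove distribution-free lower bounds where noise erases the advantage of the Bayes label. Recent efficient learners for multiclass linear classifiers tolerate adversarial noise, with an error that grows with the corrupted fraction (Diakonikolas et al., 2025; 2026a; 2026b). Diakonikolas et al. (2025) also prove a $d^{\Omega(c)}$ statistical query lower bound for PLL with general linear classifiers. Our algorithm treats $c$ as fixed.

Several of our tools are known:

- selection by pairwise tests (Devroye & Lugosi, 2001);
- localization near the current boundary (Awasthi et al., 2017);
- principal components of one-sided examples (Vempala, 2010), with related recent work on one-sided noise by Diakonikolas et al. (2026c);
- finding and growing a subspace from low-degree moments (Diakonikolas et al., 2021; 2025).

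The first step of our rigidity proof quantifies the classical fact that facet normals determine a simplex up to homothety.

## 3. Proposed Method

### 3.1 Preliminaries

The labels are $[c]$, with $1\le k<c$ and $d\ge2c$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm, $P_V$ for orthogonal projection, and $W^+$ for the pseudoinverse. For scores $u\in\mathbb R^c$ with sorted entries $u_{(1)}\ge\dots\ge u_{(c)}$, let
$$\operatorname{mar}_j(u)=u_j-\max_{l\ne j}u_l,\qquad \operatorname{gap}_j(u)=u_{(k)}-u_j .$$
Both are 2-Lipschitz. The inequality $\operatorname{gap}_j(u)\ge\rho>0$ says that $k$ labels beat $j$ by at least $\rho$.

Fix $0<\sigma\le1/\sqrt{2c}$. Let $\mathcal W_\sigma$ be the set of $c\times d$ matrices with zero column sums, norm one, and $(c-1)$-th singular value at least $\sigma$. Put $h_W(x)=\arg\max_j(Wx)_j$. After centering and scaling, any affinely independent weight vectors give a member of some $\mathcal W_\sigma$.

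The true label is $y=h_{W^\star}(x)$ for an unknown $W^\star\in\mathcal W_\sigma$. The learner sees i.i.d. pairs $(x,S)$, and the error of a classifier $h$ is $\Pr[h(x)\ne y]$. Fix $\eta\in(0,1]$ and $\beta\ge0$, and let $\psi(t)=\eta\min(1,t)^\beta$ for $t>0$.

**Definition 1 (Admissible process).** The law of $S$ given $x$ is admissible if $y\in S$ always, and
$$\Pr[j\notin S\mid x]\ge\psi\big(\operatorname{gap}_j(W^\star x)\big)\quad\text{whenever }\operatorname{gap}_j(W^\star x)>0. \tag{1}$$

Nothing is assumed about the labels ranked $2,\dots,k$, about independence between labels, or about smoothness in $x$. Let $p(\cdot\mid x)=\operatorname{softmax}(\Lambda W^\star x)$ with $\Lambda>0$. The definition covers three familiar cases.

- Small ambiguity degree is the case $k=1$, $\beta=0$.
- The condition $\Pr[j\in S\mid x]\le t\,p(j\mid x)$ on false labels (Xu et al., 2023, Eq. (2)) gives $k=\max(1,\lfloor t\rfloor)$, $\beta=0$ and $\eta=1-t/(k+1)$.
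- The benchmark process with reference model $p$ gives $k=2$, $\beta=1$ and $\eta=1-e^{-\Lambda}$. Indeed, it omits a label outside the top two with probability $1-e^{-\Lambda\operatorname{gap}_j}$.

The law of $x$ is *regular*, with parameter $b\in(0,1]$, if two conditions hold. Its projection on any subspace of dimension at most $2c$ has density at least $b$ on the centered ball of radius $b$. Its two-dimensional projections have density at most $e^{-b|x|}/b$. Every isotropic log-concave law is regular with $b=b(c)$ (Lovász & Vempala, 2007; Klivans et al., 2009).

Unless stated otherwise, constants depend on the fixed parameters, including $c$. They never depend on $d$, the accuracy, the confidence, or the process.

### 3.2 Overview

Fitting the candidate sets is not enough once $k\ge2$. Suppose $S$ is always the top two labels, and shrink the score of class 1 toward the average of the other scores. The new classifier is wrong with positive probability, yet it always predicts a candidate. Minimizing the partial 0–1 loss is therefore inconsistent.

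We compare models in pairs instead. If one model ranks $j$ first and the other ranks it outside the top $k$, they disagree about whether $j$ is ever omitted, and this can be tested. The main step is to show that any two distinct models disagree in this strong sense.

**Definition 2 (Conflict region).** Let $F$ be the span of the rows of $W$ and $W'$. Define
$$E_\rho(W,W')=\{x:\ |P_Fx|\le1,\ \ \operatorname{mar}_j(Wx)\ge\rho\text{ and }\operatorname{gap}_j(W'x)\ge\rho\text{ for some }j\}.$$

**Theorem 1 (Corner rigidity).** Let $c\ge2k$. There is $a=a(c,\sigma)\in(0,1]$ with the following property. If $W,W'\in\mathcal W_\sigma$ and $\theta=\|W-W'\|>0$, then $E_{a\theta}(W,W')$ or $E_{a\theta}(W',W)$ meets $F$ in a set of volume at least $a\theta^k$.

The proof is in Appendix A.1. Testing all conflicts gives a learner.

**Theorem 2 (Learnability).** Let $c\ge2k$ and $\varepsilon,\delta\in(0,1/2]$. There is an estimator that, for every regular law of $x$ and every admissible process, has error at most $\varepsilon$ with probability $1-\delta$ from
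$$n=C\,\frac{d\log(1/\varepsilon)+\log(1/\delta)}{\varepsilon^{k+\beta}}$$
examples. If $x\sim N(0,I_d)$ and the nonzero singular values of $W^\star$ are within a known factor $\kappa$ of each other, one can take $C=c^{C'}$, where $C'$ depends only on $k,\kappa,\eta,\beta$.

The proof is in Appendix A.2.

### 3.3 The COP Approach

Now let $x\sim N(0,I_d)$. COP alternates two procedures. Their parameters $M=M(\theta)$, $K$, $\tau$, $\theta_0$, $\rho$, $q$ and $\alpha(\theta)$, and their batch sizes, are fixed in Appendix A.3.

**Refine$(W,\theta)$.** Let $V$ be the row space of $W$. For a label $j$ and a set $L$ of $k$ other labels, let $B_{j,L}$ be the set of $x$ such that
$$(Wx)_j-(Wx)_l\in\begin{cases}[M\theta,\,2M\theta],& l\in L,\\ [M\theta,\,2],& l\notin L\cup\{j\}.\end{cases}$$
This region lies next to a corner, at the edge of the region where $W$ is confident in $j$. Purification at threshold $M\theta$ would delete every label except $j$ there. We collect the examples whose candidate set would become empty, namely those with $x\in B_{j,L}$ and $j\notin S$.

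Form the empirical second-moment matrix of $P_{V^\perp}x$ over these examples. Let $U_{j,L}$ be the span of its eigenvectors with eigenvalue at least $M^2/32$. Discard this subspace if there are too few examples or if its dimension exceeds $512K$. Put $V'=V+\sum U_{j,L}$. Return $W+\mathcal N$, where $\mathcal N$ is a $\tau\theta$-net of the matrices with zero column sums, rows in $V'$, and norm at most $\theta$.

**Select$(\mathcal L,\theta)$.** Normalize the matrices in $\mathcal L$ and keep those in $\mathcal W_{\sigma/2}$. For each ordered pair whose region $E_\rho(W,W')$ receives enough examples, compute the frequency there of $h_W(x)\notin S$. Eliminate $W$ if this frequency is at least $q/2$, and eliminate $W'$ otherwise. Return a matrix that is never eliminated.

> **Algorithm 1: COP**
>
> **Input:** examples $(x,S)$ and the number of rounds $R$. Put $\theta_r=2^{-r}\theta_0$.
>
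> 1. Obtain $W_0$ by the warm-up of Appendix A.3.
> 2. For $r=1,\dots,R$:
>    - Set $\mathcal L=\{W_{r-1}\}$ and $\theta=\theta_{r-1}$.
>    - While $\theta>\alpha(\theta_r)$: draw a fresh batch, replace $\mathcal L$ by $\bigcup_{W\in\mathcal L}\text{Refine}(W,\theta)$, and multiply $\theta$ by $1-\tau$.
>    - Set $W_r=\text{Select}(\mathcal L,\theta_r)$, using a fresh batch.
>
> **Output:** $h_{W_R}$.

The warm-up can use *anchors*: points $x^{(1)},\dots,x^{(c)}$ in the unit ball with $\operatorname{mar}_j(W^\star x^{(j)})\ge e_0$ for a fixed $e_0>0$. They form a reliable region with one point per class.

**Theorem 3 (Progressive convergence).** Let $c\ge2k$ and $x\sim N(0,I_d)$. Fix $\gamma>0$, or take $\gamma=0$ if $\beta=0$. For every admissible process, with probability at least $0.9$,
$$\|W_r-W^\star\|\le2^{-r}\theta_0\qquad\text{for all }r\le R.$$
COP reaches error $\varepsilon$ in $O(\log(1/\varepsilon))$ rounds and $\mathrm{poly}(d,1/\varepsilon)$ time, using
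$$n_0+C\,d/\varepsilon^{k+\beta+\gamma}$$
examples. Here $n_0\le Cd$ if anchors are given, and $n_0\le Cd^C$ otherwise.

The proof is in Appendix A.3. In the language of Xu et al. (2023), the level set $\{x:\operatorname{mar}_y(W^\star x)>2\theta_r|x|\}$ is pure for $W_r$, and its threshold halves in every round.

## 4. Further Analysis

Neither the threshold nor the exponent can be improved.

**Theorem 4 (Lower bounds).** Let $x\sim N(0,I_d)$.

1. If $c<2k$, there are two matrices in $\mathcal W_\sigma$ whose classifiers disagree with probability at least $1/C$, and one process with $|S|\le2$ that is admissible for both.
2. If $\varepsilon\le1/C$, any learner that has error at most $\varepsilon$ with probability $0.9$, for every $W^\star\in\mathcal W_\sigma$ and every admissible process, needs at least $d/(C\varepsilon^{k+\beta})$ examples. This remains true if it is given anchors with $e_0\le1/\sqrt{2c}$.

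The proof is in Appendix A.4. For $\beta=0$, COP with anchors is therefore optimal up to a constant. For the ten-class benchmark process on Gaussian features, Theorem 3 gives $\mathrm{poly}(d)+O(d/\varepsilon^{3+\gamma})$ examples. The lower bound concerns the worst admissible process, so that particular process may be easier.

The true label also need not be a candidate.

**Theorem 5 (Noisy labels).** Let $c\ge2k$ and $x\sim N(0,I_d)$. Suppose that, for known $\nu\ge0$ and $\eta>0$,
$$\Pr[y\notin S\mid x]\le\nu,\qquad \Pr[j\notin S\mid x]\ge\nu+\eta\ \text{ whenever }\operatorname{gap}_j(W^\star x)>0 .$$
Then error $\varepsilon$ is achieved with probability $0.9$, in polynomial time, from $Cd^C/\varepsilon^k$ examples.

The proof is in Appendix A.5. For example, let $S$ be a single label that is flipped to the runner-up with an arbitrary instance-dependent probability of at most $0.99$. With four or more classes, the true classifier is still learned efficiently.

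## 5. Conclusion

False candidates that never disappear do not prevent learning a linear classifier, provided they are confined to the top half of the ranking. Each additional persistent label costs a factor $1/\varepsilon$ in sample size, and progressive refinement near the corners achieves this cost.

The results assume a deterministic true label and linear scores with affinely independent weights. The efficient method also assumes Gaussian features and a fixed number of classes, and its constants are large. We make no claim about the convergence of POP itself or about learned deep features.

## A. Appendix

### A.1 Proof of Theorem 1

**Step 1: some corner of $W$ is moved by $W'$.** The range of $W$ is $H=\mathbf 1^\perp$. Let $f_m=\mathbf 1/c-e_m\in H$, where $e_m$ is the $m$-th basis vector. We use two kinds of test points, each with a set $I$ of labels:

- any $x\in F\cap\ker W$ with $|x|\le1/2$, with $I=[c]$;
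- $x_m=(\sigma/2)W^+f_m$, with $I=[c]\setminus\{m\}$.

Each test point lies in $F$ and has norm at most $1/2$, and all labels of $I$ maximize $Wx$. With $v=W'x$, define its *defect* as $\max_lv_l-\min_{i\in I}v_i$. Let $G$ be the largest defect.

At a point of the first kind, $v$ sums to zero and its entries lie in an interval of length $G$. Hence $|v|\le\sqrt c\,G$, and $\|W'P_{\ker W}\|\le2cG$.

At $x_m$, put $\lambda_m=\min_{i\in I}v_i+G-v_m\ge0$. The entries of $v+\lambda_me_m$ lie in an interval of length $G$. Projecting onto $H$ gives
$$|W'x_m-\lambda_mf_m|\le\sqrt c\,G .$$
Since $\sum_mx_m=0$, we get $|\sum_m\lambda_mf_m|\le c^{3/2}G$. The $m$-th entry of this sum is $\bar\lambda-\lambda_m$, where $\bar\lambda$ is the average of the $\lambda_m$. So $\lambda=2\bar\lambda/\sigma\ge0$ satisfies
$$|(W'-\lambda W)x_m|\le2c^{3/2}G\quad\text{for all }m.$$

The $x_m$ are the columns of $-(\sigma/2)W^+$. Thus $\|(W'-\lambda W)W^+W\|\le4c^2G/\sigma$. Adding the kernel part gives $\|W'-\lambda W\|\le6c^2G/\sigma$. Both matrices have norm one, so $|1-\lambda|\le\|W'-\lambda W\|$. It follows that
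$$G\ge a_1\theta,\qquad a_1=\sigma/(12c^2).$$

**Step 2: choosing $k+1$ labels.** Fix a test point $x_0$ of defect at least $a_1\theta$, and put $v=W'x_0$. Let $J$ be the set of labels $l$ for which $v_l$ is at least the midpoint of $\max v$ and $\min_Iv$.

*Case A: $|J|\ge k$.* Let $j$ minimize $v$ on $I$, and choose $L\subseteq J$ of size $k$. Then $v_l-v_j\ge a_1\theta/2$ for $l\in L$.

*Case B: $|J|<k$.* Let $j$ maximize $v$. Since $|I|\ge c-1\ge2k-1$, we can choose $L\subseteq I\setminus J$ of size $k$. Then $v_j-v_l\ge a_1\theta/2$ for $l\in L$.

**Step 3: a box of conflicts.** Describe $h\in F$ by the numbers $p_l=(Wh)_j-(Wh)_l$ for $l\ne j$, together with orthonormal coordinates of its projection on $F\cap\ker W$. This linear change of coordinates and its inverse have norms bounded in terms of $c$ and $\sigma$.

For a small constant $s>0$, define a box $Q$ as follows. For $l\in L$, require $p_l\in[s\theta,2s\theta]$ in Case A and $p_l\in[-2s\theta,-s\theta]$ in Case B. Require all other coordinates to lie in $[0,s]$. As $\theta\le2$, we may choose $s$ so that every $h\in Q$ has $|h|\le1/2$ and
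$$|(W'h)_j-(W'h)_l|\le2s\theta+2\theta|h|\le a_1\theta/4\qquad(l\in L).$$
The volume of $Q$ is at least $a_2\theta^k$ for a constant $a_2>0$. Let $x\in x_0+Q$.

In Case A, $j\in I$ and all $p_l\ge0$, so $j$ maximizes $Wx$. Also $\operatorname{gap}_j(W'x)\ge a_1\theta/4\ge s\theta$.

In Case B, $j$ beats every label of $L$ under $W'$, so no label of $L$ maximizes $W'x$. Put $p_j=0$. For $l\in L\subseteq I$ and $m\notin L$,
$$(Wx)_l-(Wx)_m\ge p_m-p_l\ge s\theta .$$
Hence every label outside $L$, including the maximizer of $W'x$, has gap at least $s\theta$ under $W$.

**Step 4: removing near ties.** There are fewer than $c^2$ pairwise score differences for $W$ and $W'$ together. Each is a linear functional on $F$ of norm at least $\sigma$, so one of its coefficients in our coordinates has absolute value at least $1/C$. Every side of $Q$ has length at least $s\theta/2$. Each difference therefore has absolute value below $a\theta$ on at most a $Ca$ fraction of $x_0+Q$.

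For small $a$, at least half of the box avoids all these near ties. That part lies in $E_{a\theta}(W,W')$ in Case A and in $E_{a\theta}(W',W)$ in Case B. ∎

### A.2 Proof of Theorem 2

For a regular law,
$$\Pr[h_W(x)\ne h_{W^\star}(x)]\le C\|W-W^\star\|. \tag{2}$$
Indeed, different predictions require some pairwise score difference to change sign. Row differences of $W^\star$ have norm at least $\sigma$, so the corresponding normals are at angle $\varphi\le C\|W-W^\star\|$. A double wedge of angle $\varphi$ has probability at most $2\varphi/b^3$.

Let $\theta=\varepsilon/C$, and scale the set in Theorem 1 by $b$. This shows that each pair in $\mathcal W_\sigma$ at distance at least $\theta$ can be ordered as $(W,W')$ so that, under every regular law,
$$\Pr\big[\operatorname{gap}_{h_W(x)}(W'x)\ge a'\theta\big]\ge a'\theta^k, \tag{3}$$
where $a'>0$ is a constant. Declare that $W$ loses if some example satisfies the event in (3) and has $h_W(x)\notin S$. Otherwise $W'$ loses. Output a matrix that never loses.

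If $W=W^\star$, it does not lose, since $y\in S$. If $W'=W^\star$, then by (1) each example makes $W$ lose with probability at least $p=a'\theta^k\psi(a'\theta)$.

These events, indexed by $W$, are Boolean combinations of $O(c^2)$ halfspaces and the fixed sets $\{j\notin S\}$. Their VC dimension $D$ is at most $\mathrm{poly}(c)\,d$. By the $\varepsilon$-net theorem (Blumer et al., 1989), a sample of size $O(p^{-1}(D\log(2/p)+\log(1/\delta)))$ hits all such events of probability at least $p$, except with probability $\delta$. Then $W^\star$ never loses, and every matrix at distance at least $\theta$ loses to it. The first claim follows from (2).

**Polynomial dependence on $c$.** In the rest of this proof, constants do not depend on $c$. Consider only matrices satisfying the condition on $\kappa$, rescaled to have nonzero singular values in $[1,\kappa]$. This changes gaps by a factor at most $\kappa\sqrt c$.

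For a set $T$ of $2k$ labels, let $W_T$ be the submatrix with those rows, centered and normalized. It lies in the $2k$-class family with $\sigma=1/(2\kappa\sqrt k)$. Use the distance $\max_T\|W_T-W'_T\|$. Every pair of labels lies in some $T$, so (2) holds for this distance with constant $Cc^2$.

Suppose $\|W_T-W'_T\|\ge\theta$. Put $x_T=A\,W^+\mathbf 1_T$ with $A=C\kappa\sqrt{\log c}$. At $x_T$, the labels of $T$ tie under $W$ and exceed all others by $A$.

Apply Appendix A.1 to $W_T,W'_T$, with $F$ enlarged to contain $x_T$. Let $x_0$ be the test point from Step 1. Its defect is at most the defect of $x_T+x_0$ plus that of $x_T$, where the latter uses $I=T$. So one of these two points has at least half the defect of $x_0$. Steps 2 and 3 at that point give a box of volume at least $\theta^k/C$ within distance 1 of $x_T$. Since $|x_T|^2\le2kA^2$, the probability that $P_Fx$ lies in this box is at least $c^{-C}\theta^k$.

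Given this event, each difference $(Wx)_i-(Wx)_m$ with $i\in T$ and $m\notin T$ is at least $A-2\kappa$ plus a centered Gaussian of variance at most $2\kappa^2$. By a union bound, all these differences exceed 1 with probability at least $1/2$. The conclusions of Step 3 then hold for the full matrices. Thus (3) holds with $a'=c^{-C}$, and the same estimator proves the second claim. ∎

### A.3 Proof of Theorem 3

We repeatedly use the following consequence of $c\ge2k$. For any nonzero $\zeta\in\mathbf 1^\perp$, after possibly replacing $\zeta$ by $-\zeta$, there are a label $j$ and a set $L$ of $k$ other labels with
$$\zeta_l-\zeta_j\ge|\zeta|/(2\sqrt c)\qquad(l\in L). \tag{4}$$
To see this, note that the entries span an interval of length at least $|\zeta|/\sqrt c$, and at least half of them lie on one closed side of its midpoint.

For Select, let $a=a(c,\sigma/2)$ and put
$$\rho=a\theta/2,\qquad q=\psi(\rho/2),\qquad \alpha(\theta)=\frac{\rho}{24\sqrt{\log(12/q)}} .$$

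**Lemma 1.** Let $\theta\le\sigma/2$. Suppose the matrices in $\mathcal L$ have zero column sums and one is within $\alpha(\theta)$ of $W^\star$. From $C\theta^{-k-\beta}\log(2|\mathcal L|/\delta)$ examples, Select returns a matrix within $\theta$ of $W^\star$ with probability $1-\delta$.

*Proof.* After normalization, the good matrix $W^\circ$ is within $2\alpha$ of $W^\star$, so it lies in $\mathcal W_{\sigma/2}$.

For any matrix $D\neq0$ and standard Gaussian $z$, convexity gives $\mathbb E\exp(|Dz|^2/(4\|D\|^2))\le\sqrt2$. A conflict region depends only on $P_Fx$ and has $|P_Fx|\le1$. Conditionally on any such region, we therefore have
$$|(W^\circ-W^\star)x|\le2\alpha\big(1+2\sqrt{\log(12/q)}\big)\le\rho/4,$$
except with probability $q/8$. The tested event consequently has conditional probability at most $q/8$ when $W=W^\circ$. By (1), it has conditional probability at least $7q/8$ when $W'=W^\circ$.

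Run each test on the first $N=Cq^{-1}\log(2|\mathcal L|/\delta)$ examples in its region. Chernoff bounds show that $W^\circ$ wins all its tests with probability $1-\delta/2$. By Theorem 1, every matrix at distance at least $\theta/2$ from $W^\circ$ has a conflict region with it of probability at least $\theta^k/C$. A batch of $CN\theta^{-k}$ examples supplies all these tests with probability $1-\delta/2$. Every survivor is then within $\theta/2+2\alpha\le\theta$ of $W^\star$. ∎

**Lemma 2.** Let $K\ge1$, $M\ge16$ and $\|Z\|\le\theta$. Let $z$ be standard Gaussian in a subspace of $\mathbb R^d$. Let $\mathcal A$ be an event of probability at least $e^{-KM^2}$ on which $|Zz|\ge M\theta/4$. Let $\hat\Sigma$ be the empirical second moment of $C_K(d+\log(1/\delta))$ draws of $z$ given $\mathcal A$, and let $U$ be the span of its eigenvectors with eigenvalue at least $M^2/32$. With probability $1-\delta$,
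$$\dim U\le512K,\qquad\|ZP_U\|^2\ge\theta^2/(192K).$$

*Proof.* Put $\Sigma=\mathbb E[zz^\top\mid\mathcal A]$. For an orthogonal projection $P$ of rank $m$,
$$\mathbb E\big[e^{|Pz|^2/4}\mid\mathcal A\big]\le2^{m/2}e^{KM^2}.$$
Jensen's inequality gives
$$\operatorname{tr}(P\Sigma)\le2m+4KM^2. \tag{5}$$
It also gives $\mathbb E[\exp(\langle v,z\rangle^2/(8KM^2))\mid\mathcal A]\le2$ for unit $v$, so $z/M$ has sub-Gaussian norm $O(\sqrt K)$ given $\mathcal A$.

The second moment of a vector with bounded sub-Gaussian norm is estimated to constant operator-norm accuracy from $O(d+\log(1/\delta))$ draws (Vershynin, 2012, Remark 5.40). So $\|\hat\Sigma-\Sigma\|_{\rm op}\le M^2/64$ with probability $1-\delta$.

With $m=\dim U$, (5) now gives $mM^2/64\le2m+4KM^2$, hence $m\le512K$. With rank one, (5) gives $\|\hat\Sigma\|_{\rm op}\le6KM^2$. Therefore
$$M^2\theta^2/16\le\operatorname{tr}(Z\hat\Sigma Z^\top)\le M^2\theta^2/32+6KM^2\|ZP_U\|^2,$$
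which proves the second bound. ∎

For Refine, put
$$C_1=256c^2,\qquad \mu=\frac{\gamma}{2C_1},\qquad M^2=\frac{256c}{\sigma^2}+\mu\log\frac1\theta,$$
$$K=C_1+\log\frac1\eta+\frac\beta\mu,\qquad\tau=\frac1{768K},$$
where $\beta/\mu$ means $0$ if $\beta=0$. Choose $\theta_0\le\sigma/2$ so that $M\theta\le1$ for all $\theta\le\theta_0$.

**Lemma 3.** Refine returns at most $C$ matrices. Suppose $W$ has zero column sums and $\|W-W^\star\|\le\theta\le\theta_0$. From $C\theta^{-k-\beta-\gamma/2}(d+\log(1/\delta))$ examples, one returned matrix is within $(1-\tau)\theta$ of $W^\star$ with probability $1-\delta$.

*Proof.* The dimension of $V'$ is bounded, so the net has bounded size. Put $Z=(W^\star-W)P_{V^\perp}=W^\star P_{V^\perp}$. It suffices to show that $\|ZP_{V'^\perp}\|\le(1-2\tau)\theta$, since the net approximates the remaining part of $W^\star-W$. We may assume $\|Z\|>\theta/2$.

The matrix $W$ has $c-1$ singular values in $[\sigma/2,2]$. On $B_{j,L}$ we thus have $|P_Vx|\le4\sqrt c/\sigma\le M/4$, and $\Pr[B_{j,L}]\ge\theta^k/C$. Write
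$$W^\star x=u^\circ+Zz,\qquad u^\circ=W^\star P_Vx,\quad z=P_{V^\perp}x.$$
Given $x\in B_{j,L}$, the vector $z$ is standard Gaussian in $V^\perp$. Moreover $|u^\circ-Wx|\le M\theta/4$, so
$$\operatorname{mar}_j(u^\circ)\ge M\theta/2,\qquad u^\circ_j-u^\circ_l\le3M\theta\quad(l\in L). \tag{6}$$
If $j\notin S$, then $j$ is not the true label, which forces $|Zz|\ge M\theta/4$.

By (4), there are a unit vector $v\in V^\perp$ and a pair $(j,L)$ with $(Zv)_l-(Zv)_j\ge\theta/(4c)$ for $l\in L$. Write $z=tv+z'$ with $z'\perp v$. The events $t\ge16cM$ and $|Zz'|\le2\theta$ are independent, and the second has probability at least $3/4$. Together they have probability at least $e^{-C_1M^2}$, and they imply
$$\operatorname{gap}_j(W^\star x)\ge4M\theta-4\theta-3M\theta\ge\theta.$$
By (1),
$$\Pr[j\notin S\mid x\in B_{j,L}]\ge\eta\theta^\beta e^{-C_1M^2}\ge\max\big(e^{-KM^2},\ \theta^{\beta+\gamma/2}/C\big).$$

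By a Chernoff bound, the batch supplies enough examples for Lemma 2. That lemma gives
$$\|ZP_{V'^\perp}\|^2\le\|Z\|^2-\|ZP_{U_{j,L}}\|^2\le\theta^2\Big(1-\frac1{192K}\Big)\le(1-2\tau)^2\theta^2.\qquad∎$$

The warm-up without anchors needs one more lemma. Fix $A\ge1$. Say that a function $f$ with values in $[0,1]$ *switches along* a unit vector $v$ if there are a matrix $Z$ with $c$ rows and $\|Z\|\le1$, a point $z_0$, and numbers $t,\nu$, with $|z_0|,|t|\le A$, such that
$$f(z)\le\nu\ \text{ if }|Z(z-z_0)|\le1/A,\qquad f(z)\ge\nu+1/A\ \text{ if }|Z(z-z_0-tv)|\le1/A .$$

**Lemma 4.** Let $z$ be standard Gaussian in dimension at most $d$, and let $\chi\in\{0,1\}$ satisfy $\mathbb E[\chi\mid z]=f(z)$. From $Cd^C/\delta$ draws of $(z,\chi)$, one can compute in polynomial time a subspace $U$ such that, with probability $1-\delta$, $\dim U\le C$ and $f$ switches along no unit vector of $U^\perp$. Here $C$ depends only on $A$ and $c$.

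*Proof.* Let $f^{\le m}$ be the Hermite expansion of $f$ truncated at degree $m$. We claim that there are $m$ and $\lambda\in(0,1]$, depending only on $A$ and $c$, such that switching along $v$ implies $\|\partial_vf^{\le m}\|_{L^2}\ge\lambda$.

Otherwise there are counterexamples $f_n$ with $m=n$ and $\lambda=1/n$. Average $f_n$ over the directions orthogonal to $v$ and the rows of $Z$, and project $z_0$ accordingly. This preserves switching and only deletes Hermite coefficients. We may thus work in $\mathbb R^{c+1}$, with $v$ the first basis vector.

Pass to a subsequence along which $z_0,t,\nu$ converge and $f_n$ converges weakly in Gaussian $L^2$ to some $f$. Every Hermite coefficient of $f$ involving the first coordinate vanishes, so $f$ does not depend on that coordinate. Yet $f\le\nu$ almost everywhere on the ball of radius $1/(2A)$ around $z_0$, and $f\ge\nu+1/A$ almost everywhere on its translate by $tv$. This contradiction proves the claim.

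Estimate the at most $(d+1)^m$ Hermite coefficients by empirical means. Each summand has variance at most one. By Markov's inequality, the resulting polynomial satisfies $\|\hat f-f^{\le m}\|_{L^2}\le\lambda/(4\sqrt m)$ with probability $1-\delta$.

Every polynomial $g$ of degree at most $m$ has $\mathbb E|\nabla g|^2\le m\,\mathbb Eg^2$. Hence $\mathbb E[\nabla\hat f\,\nabla\hat f^\top]$ has trace at most $4m$. Let $U$ be the span of its eigenvectors with eigenvalue at least $\lambda^2/4$. Then $\dim U\le16m/\lambda^2$. Every unit $v\perp U$ has $\|\partial_vf^{\le m}\|_{L^2}\le\lambda/2+\lambda/4<\lambda$. ∎

**Warm-up.** Put $\alpha_0=\alpha(\theta_0)$. It suffices to find a subspace $V$ of bounded dimension with $\|W^\star P_{V^\perp}\|\le\alpha_0/2$. We then apply Select to an $(\alpha_0/2)$-net of the matrices with zero column sums, rows in $V$, and norm at most one. By Lemma 1 this gives $\|W_0-W^\star\|\le\theta_0$. We allot failure probability $0.05$ to the whole warm-up.

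*With anchors.* Start with $V$ equal to their span. Write $Z=W^\star P_{V^\perp}$ and $z=P_{V^\perp}x$. For each $j$, use the region
$$\{x:\ |P_Vx-10x^{(j)}/e_0|\le1\}.$$
There $\operatorname{mar}_j(W^\star P_Vx)\ge8$, so $j\notin S$ implies $|Zz|\ge4$. Also $|W^\star P_Vx|\le1+10/e_0$.

Suppose $\|Z\|>\alpha_0/2$. Then (4) gives a unit $v\in V^\perp$ and a pair $(j,L)$ with $(Zv)_l-(Zv)_j\ge\alpha_0/(4c)$ on $L$. As in Lemma 3, $\operatorname{gap}_j(W^\star x)\ge1$ in the region of $j$ whenever $t$ exceeds a constant and $|Zz'|\le2$. So $j$ is omitted there with probability at least a constant that does not depend on $V$.

Apply Lemma 2 with $M=16$, $\theta=1$ and a constant integer $K'$. Do this for every $j$ with enough examples, and add to $V$ the resulting subspaces of dimension at most $512K'$. While $\|Z\|>\alpha_0/2$, this lowers $\|Z\|^2$ by at least $1/(192K')$. Hence $192K'$ repetitions on fresh batches suffice. The dimension of $V$ stays bounded, so each region has probability at least $1/C$, and $Cd$ examples are enough.

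*Without anchors.* Apply Lemma 4 to each $f_j(x)=\Pr[j\notin S\mid x]$, and let $V$ be the sum of the resulting subspaces. Suppose a unit vector $v$ has $|W^\star v|\ge\alpha_0/(2\sqrt c)$. Take $(j,L)$ from (4) with $\zeta=W^\star v$, changing the sign of $v$ if needed.

At $z_0=2(W^\star)^+e_j$, label $j$ beats every other label by exactly 2. At $z_0+(20c/\alpha_0)v$, its gap is at least 3. So $f_j$ switches along $v$, with $Z=W^\star$, $\nu=0$ and a constant $A$. No such $v$ can lie in $V^\perp$, and therefore $\|W^\star P_{V^\perp}\|\le\alpha_0/2$.

**The rounds.** Suppose $\|W_{r-1}-W^\star\|\le\theta_{r-1}$. By Lemma 3, the list always contains a matrix within the current $\theta$ of $W^\star$. Only one call of Refine per pass has to succeed. At the end of the loop, Lemma 1 gives $\|W_r-W^\star\|\le\theta_r$.

If $\beta=0$, then $\theta_r/\alpha(\theta_r)$ is constant, and so are the number of passes and the list size. If $\beta>0$, this ratio is $O(\sqrt{\log(1/\theta_r)})$. The number of passes is logarithmic in the ratio, so the list size is polylogarithmic in $1/\theta_r$. These factors are absorbed by $\theta_r^{-\gamma/2}$.

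Allot failure probability $0.01/(R-r+1)^2$ to round $r$. That round then uses at most $C(d+R-r)\theta_r^{-k-\beta-\gamma}$ examples. The sum over $r$ is at most $Cd\,\theta_R^{-k-\beta-\gamma}$, and the total failure probability is below $0.1$. By (2), it suffices to take the first $R$ with $\theta_R\le\varepsilon/C$. All computations are filters, empirical averages, eigendecompositions, and enumerations of these lists, so the running time is polynomial. ∎

### A.4 Proof of Theorem 4

Let $\bar W$ be $(c-1)^{-1/2}$ times an isometry from the first $c-1$ coordinates onto $\mathbf 1^\perp$. Its nonzero singular values exceed $\sigma$. Write $u=\bar Wx$.

**Part 1.** Since $k<c<2k$, we can write $[c]=I_1\cup I_2$ with $I_1\cap I_2=\{m\}$ and $2\le|I_1|,|I_2|\le k$. Define $W'$ by multiplying the differences $u_j-u_m$ by $\lambda>1$ for $j\in I_1$, keeping them for $j\in I_2$, and then centering and normalizing. For $\lambda$ close to 1, $W'\in\mathcal W_\sigma$.

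Let $S$ consist of the best label of $I_1$ and the best label of $I_2$. The two models order each group in the same way, so they give the same $S$, and $S$ contains both predictions. The winner of one group can be beaten only by labels outside that group, of which there are at most $k-1$. Every label with positive gap is therefore always omitted, and the process is admissible for both models.

Fix $i\in I_1\setminus\{m\}$ and $l\in I_2\setminus\{m\}$. The predictions differ when
$$0<u_i-u_m<u_l-u_m<\lambda(u_i-u_m)$$
and all remaining scores are below $u_m$. This event has positive probability, independent of $d$.

**Part 2.** Choose a $1/2$-separated set of at least $2^{d-c}$ unit vectors $v$ in the last $d-c+1$ coordinates. For $\theta\le1$, put
$$W_v=\frac{\bar W+\theta\,(e_1-e_2)v^\top/\sqrt2}{\sqrt{1+\theta^2}}\in\mathcal W_\sigma .$$
The variable $t=\langle v,x\rangle$ is independent of $u$. The unit vectors along $\bar W^+e_j$ are anchors of margin at least $1/\sqrt{2c}$ for every $v$, so they reveal nothing about $v$.

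For $v\ne v'$, the event that $\langle v,x\rangle>0.1$ and $\langle v',x\rangle<-0.1$ has probability bounded below. Independently, with probability at least $\theta/C$, labels 1 and 2 are the top two in $u$ and differ by less than $\theta/10$. On both events the two classifiers disagree. Taking $\theta=C\varepsilon$, any classifier of error at most $\varepsilon$ therefore identifies $v$.

*The processes.* Let $g=u_{(1)}-u_{(k+1)}$ and $D_j=u_{(1)}-u_j$. The $k$ score differences among any $k+1$ labels have a bounded joint density, so
$$\Pr[g\le s]\le Cs^k\qquad\text{for all }s>0. \tag{7}$$
Choose $i\le k$ with $u_{(i)}-u_{(i+1)}\ge g/k$, and let $T$ be the top $i$ labels of $u$. Define
$$q_j^0=\mathbf 1[j\notin T]\min(1,2D_j)^\beta .$$

Put $s=2\theta|t|$. Before normalization, passing from $\bar W$ to $W_v$ changes each score difference by at most $s$, and normalization only shrinks gaps. If $g\le ks$ and $D_j\le ks$, let $q_j^v=\psi(\operatorname{gap}_j(W_vx))$ when this gap is positive, and $q_j^v=0$ otherwise. In all other cases let $q_j^v=q_j^0$. Draw one uniform $\omega\in[0,1]$ and omit $j$ when $\omega<q_j^v$. Call the resulting conditional law $P_v$, and define $P_0$ from $q^0$ in the same way.

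Admissibility needs checking only where we set $q_j^v=q_j^0$. There are two cases.

- If $j\in T$, then $D_j\le g$, so necessarily $g>ks$. The set $T$ then remains the top $i$ labels under $W_v$, and $q_j^v=0$ is allowed.
- If $j\notin T$, then $D_j>s$. So $j$ is not the true label, and its gap is at most $D_j+s\le2D_j$. Hence (1) holds.

Coupling through $\omega$, the total variation distance $\pi$ between $P_v$ and $P_0$ at $x$ satisfies
$$\pi\le(2ks)^\beta\,\mathbf 1[g\le ks].$$

*The information bound.* Put $w=\theta^\beta e^{-g/\theta}/2$. Let $Q=(1-w)P_0+w\,\mathrm{Unif}(2^{[c]})$, which does not depend on $v$. Split $P_v$ into $\min(P_v,P_0)$ and a remainder of mass $\pi$. The log-sum inequality gives
$$\mathrm{KL}(P_v\,\|\,Q)\le\log\frac1{1-w}+\pi\log\frac{2^c\pi}{w}\le2w+C\theta^\beta(1+|t|)^{\beta+1}\,\mathbf 1[g\le2k\theta|t|].$$

By (7) and the independence of $g$ and $t$, the expectation over $x$ is at most $C\theta^{k+\beta}$. So $n$ examples carry at most $Cn\theta^{k+\beta}$ nats about a uniformly chosen $v$. By Fano's inequality, identifying $v$ with probability $0.9$ requires at least $(0.9(d-c)-1)\log2\ge d/10$ nats. ∎

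### A.5 Proof of Theorem 5

Take $\beta=\gamma=0$ in Appendix A.3, so that $M$ is constant. We make three changes.

In Select, the two conditional probabilities in Lemma 1 are now at most $\nu+\eta/8$ and at least $\nu+7\eta/8$. Use the threshold $\nu+\eta/2$ and Hoeffding's inequality.

In the warm-up without anchors, $f_j$ switches between the levels $\nu$ and $\nu+\eta$. Lemma 4 applies unchanged.

In Refine, obtain $U_{j,L}$ by applying Lemma 4, with its dimension bound, to
$$f_{j,L}(z)=\Pr[j\notin S\mid x\in B_{j,L},\ P_{V^\perp}x=z].$$
Let $Z$ be as in Lemma 3, and suppose a unit $v\in V^\perp$ has $|Zv|\ge\theta/(2\sqrt c)$. Take $(j,L)$ from (4), changing the sign of $v$ if needed. By (6), $j$ is the true label when $|Zz|\le\theta$. It has positive gap when $|Z(z-16cMv)|\le\theta$. So $f_{j,L}$ switches along $v$, with matrix $Z/\theta$ and a constant $A$.

No such $v$ lies in $V'^\perp$, hence $\|ZP_{V'^\perp}\|\le\theta/2$. The conclusion of Lemma 3 therefore holds with $Cd^C\theta^{-k}/\delta$ examples.

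With the same failure probabilities as before, the total number of examples is at most
$$Cd^C\sum_{r=0}^{R}(R-r+1)^2\,\theta_r^{-k}\le Cd^C\varepsilon^{-k}.\qquad∎$$
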